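\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\lex}{\geq_{\mathrm{L}}}

\title{A Short Proof that Equitable Preferences\\ Can Be Almost Always Strict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greinecker and Nielsen showed that a complete and transitive preference relation on $[0,1]^\mathbb{N}$ or $\{0,1\}^\mathbb{N}$ can satisfy strict Pareto and intergenerational equity while ranking almost all pairs of streams strictly, with respect to the uniform product measure. We give a direct proof. Given a free ultrafilter on $\mathbb{N}$, one formula defines such a relation on both domains, and each property can be read off the formula.
\end{abstract}

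\section*{Introduction}

A planner who ranks infinite utility streams may wish to respond to every generation's gains and to ignore any reordering of finitely many generations. These demands are compatible with completeness and transitivity, as \citet{Svensson1980} showed, although \citet{Zame2007} and \citet{Lauwers2010} showed that meeting them all requires some nonconstructive principle. Zame further asserted that equitable preferences must leave a set of pairs of outer measure one without a strict ranking. \citet{GN2025} refuted this assertion with preferences that rank almost all pairs strictly.\footnote{See also their correction note, \citet{GNcorrection}.}

Their proof identifies streams that differ by a finite permutation. One has to check that Pareto dominance induces a well-defined, transitive, and antisymmetric relation on the equivalence classes, which the theorem of \citet{Szpilrajn1930} then extends to a linear order. The indifferences are shown to be negligible using the measurability of graphs of Borel functions and Fubini's theorem.

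The proof below needs none of these steps. At horizon $n$, we compare two streams by the total utility of the first $n$ generations and break ties lexicographically by the later generations. A free ultrafilter decides between the horizons. Two streams can then be indifferent only if they agree from some date on, and two independent random streams almost never do. The existence of the ultrafilter takes the place of Szpilrajn's theorem as the nonconstructive input.

The ingredients are borrowed. Ultrafilters were used to construct orderings of utility streams by \citet{FleurbaeyMichel2003}. \citet[Proposition 3]{Serafin2024} applies an ultrafilter to lexicographic comparisons of sorted initial segments, for a different equity axiom. The sequence consisting of a partial sum followed by the remaining tail comes from the utilitarian criterion of \citet{BasuMitra2007}, who compare such sequences coordinatewise. What we add is the observation that comparing them lexicographically, along an ultrafilter, proves the theorem of Greinecker and Nielsen at once.

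\section*{Preliminaries and Main Result}

Let $\mathbb{N}=\{1,2,\ldots\}$. For $u,v\in\mathbb{R}^\mathbb{N}$, the notation $u>v$ means that $u\neq v$ and $u_i\geq v_i$ for every $i$. The \emph{lexicographic order} is given by $u\lex v$ if either $u=v$ or $u_i>v_i$ at the first index $i$ where the two differ. It is complete, transitive, and antisymmetric, and it ranks $u$ strictly above $v$ whenever $u>v$.

Throughout, $X$ is $[0,1]^\mathbb{N}$ or $\{0,1\}^\mathbb{N}$. A \emph{finite permutation} is a bijection $\sigma$ of $\mathbb{N}$ that moves only finitely many numbers, and $\sigma(x)$ stands for the stream $(x_{\sigma(i)})$. Let $\succeq$ be a relation on $X$, with strict part $\succ$ and indifference part $\sim$. It satisfies \emph{strict Pareto} if $x\succ y$ whenever $x>y$. It satisfies \emph{intergenerational equity} if $x\succ y$ is equivalent to $\sigma(x)\succ\tau(y)$, for all streams $x,y$ and finite permutations $\sigma,\tau$. A pair $(x,y)$ is \emph{strictly comparable} if $x\succ y$ or $y\succ x$.

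We give $X\times X$ the product topology and the Borel probability measure under which all the coordinates $x_1,y_1,x_2,y_2,\ldots$ are independent and uniformly distributed on $[0,1]$ or $\{0,1\}$, respectively. \emph{Almost all} pairs means all pairs outside some Borel null set.

Finally, fix a \emph{free ultrafilter} on $\mathbb{N}$, that is, a family $\mathcal{U}$ of subsets of $\mathbb{N}$ such that
\begin{itemize}
\item[(U1)] $\mathcal{U}$ contains every cofinite set and does not contain the empty set;
\item[(U2)] $\mathcal{U}$ is closed under finite intersections and under supersets;
\item[(U3)] if $A\cup B=\mathbb{N}$, then $A\in\mathcal{U}$ or $B\in\mathcal{U}$.
\end{itemize}
The existence of such a family is a classical consequence of the axiom of choice \citep{Tarski1930}.\footnote{Here is the standard argument. By Zorn's lemma, the cofinite sets extend to a family $\mathcal{U}$ that is maximal subject to (U1) and (U2). Let $A\cup B=\mathbb{N}$. If some member of $\mathcal{U}$ misses $A$, it lies in $B$, so $B\in\mathcal{U}$. Otherwise, the supersets of the sets $A\cap C$ with $C\in\mathcal{U}$ form a family that satisfies (U1) and (U2) and includes $\mathcal{U}\cup\{A\}$, so $A\in\mathcal{U}$ by maximality.} A statement holds for \emph{most} $n$ if the set of $n$ for which it holds belongs to $\mathcal{U}$.

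\begin{theorem}[\citealp{GN2025}]\label{main}
On each of the spaces $X=[0,1]^\mathbb{N}$ and $X=\{0,1\}^\mathbb{N}$, some complete and transitive relation satisfies strict Pareto and intergenerational equity and makes almost all pairs in $X\times X$ strictly comparable.
\end{theorem}

\begin{proof}
Put $T_nx=(x_1+\cdots+x_n,\;x_{n+1},\;x_{n+2},\ldots)$ and define
\[x\succeq y\quad\Longleftrightarrow\quad T_nx\lex T_ny\ \text{ for most }n.\]
Since $\lex$ is complete and transitive, $\succeq$ is complete by (U3) and transitive by (U2).

If $x>y$, then $T_nx>T_ny$ for every $n$. So $T_nx\lex T_ny$ holds for every $n$ and the reverse comparison for none, and $x\succ y$ by (U1).

If $\sigma$ and $\tau$ are finite permutations, then $T_n\sigma(x)=T_nx$ and $T_n\tau(y)=T_ny$ for all large $n$. By (U1) and (U2), replacing $x$ and $y$ by $\sigma(x)$ and $\tau(y)$ therefore changes neither whether $x\succeq y$ nor whether $y\succeq x$. This gives intergenerational equity.

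If $(x,y)$ is not strictly comparable, then $x\sim y$, so $T_nx=T_ny$ for most $n$ by (U2), and hence for some $n$. Thus $(x,y)$ lies in one of the countably many closed sets
\[E_n=\big\{(x,y)\in X\times X\mid x_i=y_i\text{ for all }i>n\big\}.\]
Each $E_n$ is null, because the events $\{x_i=y_i\}$ are independent and have probability at most $1/2$.
\end{proof}

The relations shown to exist by Greinecker and Nielsen have a Borel indifference set, and so does this one. If $T_nx=T_ny$ at one horizon, the same is true at all later ones. Hence $x\sim y$ exactly when $T_nx=T_ny$ for some $n$, a condition that defines a countable union of closed sets and does not involve $\mathcal{U}$.

\section*{Discussion}

The same proof covers the more general domains that Greinecker and Nielsen discuss. The formula for $\succeq$ makes sense on all of $\mathbb{R}^\mathbb{N}$, and the distribution of utilities enters only in the last sentence of the proof. If all coordinates are drawn independently from a Borel probability measure $\nu$ on a Borel set $S\subseteq\mathbb{R}$, each event $\{x_i=y_i\}$ has probability $\sum_s\nu(\{s\})^2$. This is less than one unless $\nu$ is a point mass, and that is all the last sentence needs.

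One can also recover their exact indifference relation, under which two streams are indifferent only when one is a finite permutation of the other. In the definition of $T_nx$, replace the sum by the list of $x_1,\ldots,x_n$ in nondecreasing order, much as in \citet{Serafin2024}. Then $x>y$ still implies $T_nx>T_ny$: the $k$th smallest entry of a list is a nondecreasing function of the list, and either the sum of the first $n$ entries or a later entry differs between $x$ and $y$. The rest of the proof is unchanged, and now $T_nx=T_ny$ holds for some $n$ precisely when $y$ is a finite permutation of $x$.

It is the tail in $T_nx$ that keeps the measure theory short. If one compared partial sums alone, two streams of coin flips would be tied at each horizon with positive probability, and one would have to study which sets of tied horizons belong to $\mathcal{U}$. Keeping the tail costs nothing in equity, since each finite permutation leaves all sufficiently late tails untouched, and it makes a tie at even one horizon a null event.

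\begin{thebibliography}{99}

\bibitem[Basu and Mitra(2007)]{BasuMitra2007}
Kaushik Basu and Tapan Mitra. Utilitarianism for infinite utility streams: A new welfare criterion and its axiomatic characterization. \emph{Journal of Economic Theory}, 133:350--373, 2007.

\bibitem[Fleurbaey and Michel(2003)]{FleurbaeyMichel2003}
Marc Fleurbaey and Philippe Michel. Intertemporal equity and the extension of the Ramsey criterion. \emph{Journal of Mathematical Economics}, 39(7):777--802, 2003.

\bibitem[Greinecker and Nielsen(2025)]{GN2025}
Michael Greinecker and Michael Nielsen. Strict comparisons of infinite utility streams. arXiv:2507.20567, 2025.

\bibitem[Greinecker and Nielsen(forthcoming)]{GNcorrection}
Michael Greinecker and Michael Nielsen. Can intergenerational equity be operationalized?: Correction. \emph{Theoretical Economics}, forthcoming.

\bibitem[Lauwers(2010)]{Lauwers2010}
Luc Lauwers. Ordering infinite utility streams comes at the cost of a non-Ramsey set. \emph{Journal of Mathematical Economics}, 46(1):32--37, 2010.

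\bibitem[Serafin(2024)]{Serafin2024}
Luke Serafin. On strongly equitable social welfare orders without the axiom of choice. arXiv:2406.08684, 2024.

\bibitem[Svensson(1980)]{Svensson1980}
Lars-Gunnar Svensson. Equity among generations. \emph{Econometrica}, 48(5):1251--1256, 1980.

\bibitem[Szpilrajn(1930)]{Szpilrajn1930}
Edward Szpilrajn. Sur l'extension de l'ordre partiel. \emph{Fundamenta Mathematicae}, 16:386--389, 1930.

\bibitem[Tarski(1930)]{Tarski1930}
Alfred Tarski. Une contribution \`a la th\'eorie de la mesure. \emph{Fundamenta Mathematicae}, 15:42--50, 1930.

\bibitem[Zame(2007)]{Zame2007}
William R. Zame. Can intergenerational equity be operationalized? \emph{Theoretical Economics}, 2(2):187--202, 2007.

\end{thebibliography}

\end{document}
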